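# Sharp Smoothness and Sampling Thresholds for Sparse Functional Additive Models with a Fixed Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider additive regression on a fixed number of functional principal component scores. Each of $n$ curves is observed with noise on a deterministic grid of mesh at most $1/T$, where $T$ grows at least polynomially in $n$. Sang, Wang and Cao (2020) obtained consistent selection and the oracle rate $n^{-2\rho/(2\rho+1)}$ for components of Hölder smoothness $\rho>5/2$, provided that $T\gtrsim n^{5/4}$. We assume twice differentiable curves, separated eigenvalues, a smooth symmetric score transformation, and a no-concurvity condition. Curves and measurement errors need only four moments, and the conditionally independent errors may have unknown, unequal distributions. For every $\rho>0$, a corrected group LASSO has squared error of order
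$$n^{-2\rho/(2\rho+1)}+n^{-\rho}+\{T\log(e+nT^{-\rho-1/2})\}^{-\rho}+T^{-4}.$$
On the equispaced grid this rate is minimax, so the oracle rate is attainable there if and only if $\rho\ge1/2$ and $T\gtrsim n^{\max(4,\rho)/(4\rho+2)}$. An adaptive group LASSO step keeps the rate and selects consistently when the nonzero components dominate the estimation error. For $\rho>1$, we also determine the order of the weakest signal that permits consistent selection, provided that $\rho<4$ or $T\ge n^{1/4}$.

**Key words and phrases:** Adaptive group LASSO, bias correction, functional principal component analysis, measurement error, minimax rate.

## 1. Introduction

Functional predictors, such as absorbance spectra, are recorded at finitely many points and with error. When such a predictor acts nonlinearly on a scalar response, it matters how finely each curve has been recorded. We study this question for the functional additive model of Müller and Yao (2008), in which the regression function is a sum of univariate functions of the functional principal component (FPC) scores.

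Zhu, Yao and Zhang (2014) introduced component selection into this model. Sang, Wang and Cao (2020), henceforth SWC, combined B-splines with the adaptive group LASSO (Yuan and Lin (2006); Zou (2006); Huang, Horowitz and Wei (2010)). Their main result, Theorem 3, gives consistent selection and the squared error rate $n^{-2\rho/(2\rho+1)}$. It requires $\rho>5/2$, sub-Gaussian regression errors, and nonzero components whose norms are bounded away from zero. Their condition (A3) also forces $T\gtrsim n^{5/4}$.

Wong, Li and Zhu (2019) let the number of components diverge, and Zhang et al. (2021) treated conditional quantiles. Han, Müller and Park (2018) and Jeon and Van Bever (2022) studied smooth backfitting with small errors in the covariates. These methods substitute estimated scores for the true ones. Han and Park (2018) instead deconvolve, using a known error distribution. For discretely observed curves, Yan and Yao (2026) recently obtained minimax rates in the functional *linear* model. We know of no published minimax theory for the additive model with dependent scores and unknown error distributions.

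This paper makes three contributions, under Assumptions A–C of Section 3. The number of components is fixed, tuning depends on the smoothness class, and the lower bounds concern the equispaced grid and the normal transformation.

First, we find the minimax rate for every $\rho>0$ and every $T$ that grows at least polynomially. It is attained by a corrected group LASSO that does not estimate the error distribution.

Second, we obtain both conclusions of SWC's theorem, for the corrected estimator, whenever $\rho\ge1/2$ and $T\gtrsim n^{\max(4,\rho)/(4\rho+2)}$. Neither condition can be weakened. In particular, $T\gtrsim n^{1/3}$ suffices throughout SWC's range $\rho>5/2$, and the threshold at $\rho=2$ is $n^{2/5}$.

Third, for $\rho>1$ we give a selection rule that can detect components smaller than the estimation error. Its signal requirement is of optimal order if $\rho<4$ or $T\ge n^{1/4}$.

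Several ingredients come from earlier work. Corrected criteria go back to Stefanski (1989) and Nakamura (1990), and Loh and Wainwright (2012) combined them with the LASSO. Fan (1992) and Delaigle (2008) studied deconvolution with shrinking noise. Our correction starts from Taylor polynomials estimated with independent replicates, as in Koltchinskii and Li (2023). The additional step is to apply one symmetrized Taylor polynomial on each of about $T$ short time intervals and compose the results. This keeps the bias negligible at frequencies of order $\sqrt T$ and slightly higher, where the remainder of a single expansion of fixed order does not vanish. The use of testing methods for selection follows Ingster and Stepanova (2014).

Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material, which follows Section 4.

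## 2. Model and Estimation Method

### 2.1. Sparse functional additive model

Let $X$ be a process on $[0,1]$ with mean $\mu$ and covariance eigenpairs $(\lambda_j,\phi_j)$. For $j\le d$ and a known distribution function $F$, put
$$u_j=\phi_j/\sqrt{\lambda_j},\qquad \eta_j=\int u_j(X-\mu),\qquad \zeta_j=F(\eta_j).$$
The usual choice of $F$ is the standard normal distribution function $\Phi$. The model is
$$Y=g(\eta)+\epsilon,\qquad g(\eta)=a+\sum_{j=1}^d f_j(\zeta_j),\qquad \mathrm Ef_j(\zeta_j)=0. \tag{2.1}$$
For independent copies $(X_i,Y_i)$, $i\le n$, we observe $Y_i$ and $W_{il}=X_i(t_{il})+e_{il}$. Let $A_1=\{j:f_j\ne0\}$, and let $A_0$ be its complement. Eigenfunctions are defined only up to sign, so we use the loss
$$\ell(\hat f,f)=\sum_{j=1}^d\min\{\|\hat f_j-f_j\|_2^2,\ \|\hat f_j-f_j(1-\cdot)\|_2^2\}.$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Below, $R_0$ and $\Lambda$ are large tuning constants, and $\rho=p+\nu$ with an integer $p\ge0$ and $0<\nu\le1$.

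### 2.2. Replicated scores

Split the subjects into three groups $\mathcal S_0,\mathcal S_1,\mathcal S_2$ of nearly equal size. Divide $[0,1]$ into $J=\lfloor T/100\rfloor$ equal intervals $I_b$. For each subject and interval, choose 33 disjoint pairs of observation times, each with one point in the left third and one in the right third. On $I_b$, let $X^q$ be the straight line through the two observations of the $q$th pair. This gives 33 reconstructions of each curve.

Let $\hat\mu$ be the average of $X_i^1$ over $\mathcal S_0$, and let
$$\hat\Gamma=\frac1{2|\mathcal S_0|}\sum_{i\in\mathcal S_0}(X_i^1\otimes X_i^2+X_i^2\otimes X_i^1)-\hat\mu\otimes\hat\mu$$
have leading eigenpairs $(\hat\lambda_j,\hat\phi_j)$. Define $\hat u_j$ by truncating $\hat\phi_j/\max(\hat\lambda_j,1/R_0)^{1/2}$ pointwise to $[-R_0,R_0]$. For a subject outside $\mathcal S_0$, set
$$V_{bq}=\int_{I_b}\hat u\,(X^q-\hat\mu)\in\mathbb R^d,$$
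and let $P_b$ be the coordinatewise median of the 13 vectors $V_{b,21},\dots,V_{b,33}$.

Let $\sigma_k$ be the $k$th elementary symmetric polynomial in 20 variables, and put
$$H=\sum_{k=0}^{20}\frac{(20-k)!}{20!}\,\sigma_k .$$
This polynomial is symmetric and affine in each variable, and $H(z,\dots,z)=\sum_{k\le20}z^k/k!$. For a smooth function $h$ on $\mathbb R^d$, we estimate $h(\eta)$ by
$$\mathcal Dh=\Big[\prod_{b=1}^JH\{(V_{b1}-P_b)\cdot\nabla,\dots,(V_{b,20}-P_b)\cdot\nabla\}\,h\Big]\Big(\sum_{b=1}^JP_b\Big). \tag{2.2}$$

### 2.3. Corrected group LASSO

Let $B_1,\dots,B_m$ be the B-splines of order $p+2$ on $[0,1]$ with equally spaced knots, multiplied by $\sqrt m$. Write $S_{\beta_j}=\sum_k\beta_{jk}B_k$.

The correction (2.2) will be applied to band-limited functions. Fix a real Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define
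$$\psi_k(x)=\int B_k\big[F\{x-y/(\Lambda m)\}\big]\varphi(y)\,dy,\qquad \Psi(x_1,\dots,x_d)=\big(1,\{\psi_k(x_j)\}_{j\le d,\,k\le m}\big)^\top .$$
The constant coordinate has index 0, and $\mathbf e_0$ is its unit vector.

Let $Q_i$ be the matrix $\mathcal D(\Psi\Psi^\top)$ of subject $i$, with entries exceeding $T^2$ in absolute value replaced by zero. Let $\hat G$ and $\hat Z$ be the averages of $Q_i$ and $Y_iQ_i\mathbf e_0$ over $\mathcal S_1\cup\mathcal S_2$. The corrected least squares criterion is
$$\mathcal L(\beta)=\beta^\top\hat G\beta-2\hat Z^\top\beta,\qquad \beta=(\beta_0,\beta_1,\dots,\beta_d).$$

Put $\bar\rho=\min(\rho,1)$ and $\mathcal V=\{\beta:\int S_{\beta_j}=0,\ 1\le j\le d\}$. We minimize over the compact convex set
$$\mathcal B=\{\beta\in\mathcal V:|\beta_0|\le R_0,\ |S_{\beta_j}(z)-S_{\beta_j}(z')|\le R_0|z-z'|^{\bar\rho}\text{ for all }j,z,z'\}.$$
Let $\|\beta_j\|_*^2=\beta_j^\top(I+\hat G_{jj}^+)\beta_j$, where $\hat G_{jj}^+$ is the positive part of the $j$th diagonal block. The group LASSO estimate $\tilde\beta$ is a global minimizer over $\mathcal B$ of
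$$\mathcal L(\beta)+\tau_1\sum_{j=1}^d\|\beta_j\|_* . \tag{2.3}$$
The centered component estimates are $\tilde f_j=S_{\tilde\beta_j}-\tilde\beta_j^\top\hat G_{j0}$.

### 2.4. Adaptive group LASSO

Set $w_j=1/|\tilde\beta_j|$, with $1/0=\infty$ and $\infty\cdot0=0$. The adaptive estimate $\hat\beta$ is a global minimizer over $\mathcal B$ of
$$\mathcal L(\beta)+\tau_2\sum_{j=1}^dw_j\|\beta_j\|_* , \tag{2.4}$$
and $\hat f_j=S_{\hat\beta_j}-\hat\beta_j^\top\hat G_{j0}$.

### 2.5. Selection of weak components

For $s=1,2$, compute $\mathcal L$ from $\mathcal S_s$ alone, and let $\check\beta^{(s)}$ minimize it over $\mathcal V$. Set $\check\beta^{(s)}=0$ if the quadratic form is not positive definite on $\mathcal V$. For a threshold $\tau_3$, select
$$\check A=\{j:\check\beta_j^{(1)}\cdot\check\beta_j^{(2)}>\tau_3\}. \tag{2.5}$$

## 3. Theoretical Properties

The constants $d$, $\rho>0$, $\alpha>0$ and $L$ are fixed.

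**Assumption A**

(A1) $X'$ is absolutely continuous, $\mathrm E(\|X\|_2+\|X''\|_2)^4\le L$, and $\lambda_j-\lambda_{j+1}\ge1/L$ for $j\le d$.

(A2) Each subject's observation times are deterministic, include 0 and 1, and have gaps at most $1/T$. The integer $T=T_n$ satisfies $T\ge n^\alpha$.

(A3) Subjects are independent. Given $(X_i,Y_i)$, the errors $e_{il}$ are independent, with mean zero and fourth moments at most $L$.

**Assumption B**

(B1) $F(-x)=1-F(x)$, and $F$ has bounded derivatives of orders $1,\dots,p+1$.

(B2) Each $\zeta_j$ has a density bounded by $L$. Moreover, $\mathrm{Var}\{\sum_jh_j(\zeta_j)\}\ge L^{-1}\sum_j\|h_j\|_2^2$ for all $h_j\in L^2[0,1]$ with $\int h_j=0$.

**Assumption C**

(C1) $|a|\le L$, $\|f_j^{(k)}\|_\infty\le L$ for $0\le k\le p$, and $|f_j^{(p)}(z)-f_j^{(p)}(z')|\le L|z-z'|^\nu$.

(C2) $\mathrm E(\epsilon\mid X)=0$ and $\mathrm E(\epsilon^2\mid X)\le L$.

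Condition (B1) covers $\Phi$, but is narrower than SWC's condition on the transformation. Condition (B2) holds when the joint density of $\zeta$ is bounded above and below.

SWC state neither an eigengap nor a condition on the joint distribution of the scores, but some such conditions are needed. With tied eigenvalues, the covariance does not determine the eigenfunctions. If $\eta_1$ is standard normal and $\eta_2=\pm\eta_1$ with an independent fair sign, then the scores are uncorrelated, yet $(\zeta_1-1/2)^2=(\zeta_2-1/2)^2$. In that case $A_1$ is not identifiable.

Let $\mathcal P$ be the class of models satisfying Assumptions A–C. Let $\mathcal P(c)$ be the subclass in which $\|f_j\|_2\ge c$ for all $j\in A_1$. All probability statements are uniform over the indicated class. For $\gamma\in\{1/2,1\}$, define
$$M_\gamma=\min\Big[n^{1/(2\rho+\gamma)},\ \{T\log(e+nT^{-\rho-\gamma/2})\}^{1/2}\Big],\qquad m_\gamma=\lfloor c_0\min(M_\gamma,\sqrt n)\rfloor,$$
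$$r_n^2=M_1^{-2\rho}+n^{-\rho}+T^{-4},\qquad s_n=M_{1/2}^{-\rho}+T^{-2}.$$
Thus $r_n^2$ has the order displayed in the abstract. We take $R_0$ and $\Lambda$ sufficiently large and then $c_0$ sufficiently small, depending only on $(d,\rho,\alpha,L,F)$.

We first describe the correction. Condition on $\mathcal S_0$, fix another subject, and put
$$\bar V_b=\frac1{20}\sum_{q\le20}\mathrm E(V_{bq}\mid X,Y),\qquad \eta^\circ=\sum_b\bar V_b,\qquad N=1+\|X\|_2+\|X''\|_2 .$$
The vector $\eta^\circ$ is a function of $X$ and is free of this subject's measurement errors. Let $\mathcal F$ be generated by $X$, $Y$ and the medians $P_b$. Write $\mathrm E_{\mathcal F}$ and $\|\cdot\|_{4,\mathcal F}$ for the conditional expectation and conditional $L^4$ norm. Define the event
$$\mathcal G=\{N\le J^{3/2},\ \max_b|P_b-\bar V_b|\le J^{-3/4}\}\in\mathcal F .$$

**Proposition 1.** *Let Assumption* A *hold, let $1\le m\le T^{0.51}$, and let $n$ be large. There are constants $C,C_1$, depending only on $(d,L,R_0,\Lambda)$, for which the following hold.*

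*(i) $P(\mathcal G^c\mid X,Y)\le 1\{N>J^{3/2}\}+CT^{-6}$.*

*(ii) Let $h$ be bounded and continuous, with Fourier transform supported in $[-4\Lambda m,4\Lambda m]^d$. Then, on $\mathcal G$,*
$$|\mathrm E_{\mathcal F}\mathcal Dh-h(\eta^\circ)|\le CN^2T^{-3.98}\|h\|_\infty,\qquad \|\mathcal Dh\|_{4,\mathcal F}\le Ce^{C_1m^2/T}\int\frac{|h(\eta^\circ-x/m)|}{(1+|x|)^{d+5}}\,dx .$$

The factor $e^{C_1m^2/T}$ has the same form as the cost of deconvolving a known normal error with variance of order $1/T$. The next two theorems give the resulting rates.

**Theorem 1.** *Let $m=m_1$ and $0\le\tau_1=O(r_n)$. Then $\ell(\tilde f,f)=O_p(r_n^2)$ over $\mathcal P$.*

**Theorem 2.** *Let $m$ and $\tau_1$ be as in Theorem 1. Suppose that $c_n/r_n\to\infty$, $\tau_2/r_n^2\to\infty$ and $\tau_2=O(c_nr_n)$. Then, over $\mathcal P(c_n)$:*

*(i) $\{j:\hat f_j\ne0\}=A_1$ with probability tending to one;*

*(ii) $\ell(\hat f,f)=O_p(r_n^2)$.*

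The rule (2.5) can work with weaker signals. For sufficiently large $T$, its requirement $s_n$ is of the order of the nonparametric testing rate $n^{-2\rho/(4\rho+1)}$.

**Theorem 3.** *Let $\rho>1$, $m=m_{1/2}$, $c_n/s_n\to\infty$ and $\tau_3=c_ns_n$. Then $P(\check A=A_1)\to1$ over $\mathcal P(c_n)$.*

The following lower bounds apply to all procedures.

**Theorem 4.** *Let $F=\Phi$, let $t_{il}=l/T$ for $l=0,\dots,T$, and let $L$ be sufficiently large, depending on $(d,\rho)$. There is $c>0$ such that, for all large $n$:*

*(i) $\inf_{\bar f}\sup_{\mathcal P(1/3)}P\{\ell(\bar f,f)\ge cr_n^2\}\ge c$;*

*(ii) $\inf_{\bar A}\sup_{\mathcal P(cM_{1/2}^{-\rho})}P(\bar A\ne A_1)\ge1/4$.*

**Corollary 1.** *In the setting of Theorem 4:*

*(i) Some estimator has loss $O_p(n^{-2\rho/(2\rho+1)})$ over $\mathcal P$, or over $\mathcal P(1/3)$, if and only if*
$$\rho\ge1/2\qquad\text{and}\qquad T\gtrsim n^{\max(4,\rho)/(4\rho+2)} . \tag{3.1}$$
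*Under (3.1), the estimator of Theorem 2 attains this rate and selects consistently over $\mathcal P(c)$, for each fixed $c>0$. Condition (3.1) remains necessary when both the regression and measurement errors are independent standard normal variables.*

*(ii) If $\rho>1$, and either $\rho<4$ or $T\ge n^{1/4}$, then $s_n\asymp M_{1/2}^{-\rho}$. Hence Theorems 3 and 4(ii) match in order.*

Each term of $r_n^2$ beyond the oracle rate has its own source. The term $n^{-\rho}$ arises because the center of the scores is known only to within $n^{-1/2}$. The logarithmic term comes from measurement error, and $T^{-4}$ from variation between grid points.

## 4. Conclusion

For a fixed number of components and under Assumptions A–C, condition (3.1) replaces the requirements $\rho>5/2$ and $T\gtrsim n^{5/4}$, and it is optimal on the equispaced grid. The upper bounds concern the corrected criterion. We do not claim them for SWC's uncorrected estimator.

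The numerical constants were chosen to simplify the proofs, and we have not studied finite-sample performance or data-driven tuning. By Lemmas 1(iv) and 2(i) below, (2.3) and (2.4) are convex problems with probability tending to one when $\rho>3/4$. We make no such claim for smaller $\rho$. We have not determined the selection boundary for $\rho\le1$, or when $T^{-2}$ dominates $s_n$.

## Supplementary Material

### S1. Preliminaries

Let $\bar X^q=\mathrm E(X^q\mid X,Y)$. The function $\bar X^q-X$ has two zeros in $I_b$, so Rolle's theorem gives
$$\sup_{I_b}|\bar X^q-X|\le J^{-1}\int_{I_b}|X''|,\qquad \|\bar X^q-X\|_2\le J^{-2}N. \tag{S1}$$
The interpolation weights are bounded by 3. Hence $X^q(t)-\bar X^q(t)$ has a bounded conditional fourth moment.

Put $\delta=n^{-1/2}+T^{-2}$. Since $X^1$ and $X^2$ are conditionally independent, the summands defining $\hat\mu$ and $\hat\Gamma$ have bias $O(T^{-2})$ and bounded second moments, in $L^2$ and Hilbert–Schmidt norm respectively. Both estimators therefore have error $O_p(\delta)$.

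By the Weyl and Davis–Kahan inequalities and (A1), the first $d$ eigenpairs also have error $O_p(\delta)$, once each $\phi_j$ is signed so that $\int\hat\phi_j\phi_j\ge0$. The assumptions and the loss are invariant under these sign changes. Further, $u_j(t)=\mathrm E[\{X(t)-\mu(t)\}\eta_j]/\lambda_j$ is uniformly bounded, because $\|X\|_\infty\le CN$. For large $R_0$, truncation therefore does not increase the error.

It is thus enough to work conditionally on $\mathcal S_0$, on the event
$$\|\hat\mu-\mu\|_2+\sum_j\|\hat u_j-u_j\|_2\le L'\delta,$$
for an arbitrary fixed $L'$. We do so in Sections S3 and S4. Generic constants may depend on $L'$, but the tuning constants and $C_1$ do not. By (S1),
$$|\eta^\circ-\eta|\le C\delta N. \tag{S2}$$

Let $m=m_\gamma$ and $K=e^{C_1m^2/T}$. For small $c_0$ and large $n$,
$$K\le\min(n,T)^{1/200},\qquad Km\le T^{0.51},\qquad K^4m^\gamma/n\le CM_\gamma^{-2\rho}. \tag{S3}$$
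To check this, put $x=nT^{-\rho-\gamma/2}$. Then $K\le(e+x)^{C_1c_0^2}$ and $m^2\le T\log(e+n)$, which give the first two bounds by (A2). If $x\le1$, then $K$ is bounded and $M_\gamma^{2\rho+\gamma}\le n$. If $x>1$, then
$$K^4M_\gamma^{2\rho+\gamma}/n\le(e+x)^{4C_1c_0^2}\{\log(e+x)\}^{\rho+\gamma/2}/x\le C.$$
This proves the third bound. We also have
$$m_1^{-\rho}+\delta^{\bar\rho}\le Cr_n, \tag{S4}$$
where for $\rho<1$ we use $M_1\le T^2$.

### S2. Proof of Proposition 1

(i) Put $d_b=J^{-2}\int_{I_b}|X''|$. By (S1), the boundedness of $\hat u$, and Cauchy–Schwarz,
$$|\mathrm E(V_{bq}\mid X,Y)-\bar V_b|\le Cd_b\quad(q\le33),\qquad \sum_bd_b^2\le J^{-5}N^2 .$$
Given $(X,Y)$, the $V_{bq}$ are independent, and their centered $L^4$ norms are at most $C/J$.

If $N\le J^{3/2}$, then $d_b\le1/J$. A coordinate of $V_{bq}-\bar V_b$ then exceeds $J^{-3/4}/\sqrt d$ in absolute value with probability at most $C/J$. The median can do so only if seven of the 13 replicates do, which has probability at most $CJ^{-7}$. A union bound proves (i).

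(ii) For $w\in\mathbb C^d$, (2.2) gives $\mathcal De^{w\cdot x}=e^{w\cdot\eta^\circ}R(w)$, where $R=\prod_bR_b$ and
$$R_b=e^{-z_b}H(z_b+x_{b1},\dots,z_b+x_{b,20}),\qquad z_b=w\cdot(\bar V_b-P_b),\quad x_{bq}=w\cdot(V_{bq}-\bar V_b).$$
Work on $\mathcal G$ with $|w|\le Cm$, so that $|z_b|\le CJ^{-0.24}$. Given $\mathcal F$, the $x_{bq}$ with $q\le20$ are independent. Their means $\bar x_{bq}$ satisfy $\sum_q\bar x_{bq}=0$ and $|\bar x_{bq}|\le Cmd_b=o(1)$.

Since $H$ is affine in each variable,
$$\mathrm E_{\mathcal F}R_b=e^{-z_b}H(z_b+\bar x_{b1},\dots,z_b+\bar x_{b,20}).$$
By symmetry, all first partial derivatives of $H$ agree at $(z_b,\dots,z_b)$. The linear term in the $\bar x_{bq}$ therefore vanishes, and
$$|\mathrm E_{\mathcal F}R_b-1|\le C(|z_b|^{21}+m^2d_b^2).$$
These bounds sum to at most $CN^2J^{-3.98}$, which is $o(1)$ on $\mathcal G$. By independence across intervals,
$$|\mathrm E_{\mathcal F}R(w)-1|\le CN^2T^{-3.98}. \tag{S5}$$

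Expanding $H$ about the conditional means gives $\|R_b-\mathrm E_{\mathcal F}R_b\|_{4,\mathcal F}\le Cm/J$. When $|R_b|^4$ is expanded about $\mathrm E_{\mathcal F}R_b$, the linear term has mean zero. Thus $\mathrm E_{\mathcal F}|R_b|^4\le|\mathrm E_{\mathcal F}R_b|^4+Cm^2/J^2$. Multiplying over $b$ yields
$$\|R(w)\|_{4,\mathcal F}\le Ce^{C_1m^2/T}. \tag{S6}$$

Choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to one near $[-4\Lambda,4\Lambda]^d$. Convolution with the inverse Fourier transform of $\chi(\cdot/m)$ reproduces $h$. Applying the finite-order operator $\mathcal D$ under this convolution gives
$$\mathcal Dh=\int h(\eta^\circ-x/m)\,\mathcal K(x)\,dx,\qquad \mathcal K(x)=(2\pi)^{-d}\int\chi(\omega)R(\mathrm im\omega)e^{\mathrm i\omega\cdot x}d\omega .$$
Replacing $R$ by 1 in this formula gives $h(\eta^\circ)$.

The function $R$ is entire. Cauchy's formula on unit polydiscs and Minkowski's inequality extend (S5) and (S6) to the $\omega$-derivatives of any fixed order of $\mathrm E_{\mathcal F}R(\mathrm im\omega)-1$ and $R(\mathrm im\omega)$, on the support of $\chi$. Integration by parts gives
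$$\|\mathcal K(x)\|_{4,\mathcal F}\le Ce^{C_1m^2/T}(1+|x|)^{-d-5}.$$
Likewise, the kernel built from $\mathrm E_{\mathcal F}R-1$ is bounded by $CN^2T^{-3.98}(1+|x|)^{-d-5}$. Both assertions follow. ∎

### S3. Two lemmas

The lemmas apply to any of the samples $\mathcal S_1$, $\mathcal S_2$ and $\mathcal S_1\cup\mathcal S_2$, with $m=m_\gamma$. Let $\bar{\mathrm E}$ denote expectation averaged over that sample. Define
$$h_v=v^\top\Psi,\qquad G=\bar{\mathrm E}\,\Psi(\eta^\circ)\Psi(\eta^\circ)^\top,\qquad \|v\|_G^2=v^\top Gv,\qquad \|v\|_\circ^2=\|v\|_G^2+|v|^2 .$$
A block $v_j$ is identified with the vector obtained by padding it with zeros.

Put $\pi_k(z)=(1+|mz-k|)^{-2}$ and $\kappa=1+m\delta^{4/5}$. Let $\Theta$ have coordinates $\Theta_0=1$ and $\Theta_{jk}=\sqrt m\,\pi_k\{F(\eta_j^\circ)\}$, and write $\Theta(v)=\sum_\iota\Theta_\iota|v_\iota|$. Note that $\sum_k\pi_k\le C$ and $|\Theta|^2\le Cm$.

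We use the following standard facts (de Boor (2001)). The spline $B_k$ is bounded by $\sqrt m$, has Lipschitz constant $Cm^{3/2}$, and vanishes unless $|mz-k|\le C$. Also $\|S_v\|_2\asymp|v|$ and $\sqrt m\max_k|v_k|\le C\|S_v\|_\infty$. Functions satisfying (C1) have spline approximations with uniform error $Cm^{-\rho}$.

**Lemma 1.**

*(i) $|\psi_k(x)|+m^{-1}|\psi_k'(x)|\le C\sqrt m\,\pi_k\{F(x)\}$, and $\mathrm Eh_v(\eta)^2\asymp|v|^2$ on $\mathcal V$.*

*(ii) There is $\beta^*\in\mathcal B$, with $\beta_j^*=0$ for $j\in A_0$, such that $\Theta(\beta^*)\le C$ and*
$$\|S_{\beta_j^*}-f_j^0\|_\infty+\sup_x|h_{\beta_j^*}(x)-f_j^0\{F(x_j)\}|+\|h_{\beta^*}-g\|_\infty\le Cm^{-\rho},$$
*where $f_j^0=f_j-\int f_j$. Moreover, $|\beta_j^*|\ge c\|f_j\|_2-Cm^{-\rho}$.*

*(iii) $\mathrm E\Theta(v)^2\le C\kappa|v|^2$ for all $v$. In particular, $\|G\|\le C\kappa$.*

*(iv) For $v\in\mathcal B-\mathcal B$, we have $|v|\le C(\|v\|_G+\delta^{\bar\rho})$ and $\|v\|_G\le C(|v|+\delta^{\bar\rho})$. If $m^5\delta^4\to0$, then $\|v\|_G\asymp|v|$ on all of $\mathcal V$.*

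*Proof.* (i) The difference $B_k[F\{x-y/(\Lambda m)\}]-B_k\{F(x)\}$ is at most $C\sqrt m|y|/\Lambda$ in absolute value. It vanishes unless $|mF(x)-k|\le C(1+|y|)$. Integrating against $\varphi$ gives
$$|\psi_k(x)-B_k\{F(x)\}|\le C\Lambda^{-1}\sqrt m\,\pi_k\{F(x)\},$$
with $C$ independent of $\Lambda\ge1$. The same support argument bounds $\psi_k'$. By Cauchy–Schwarz,
$$\Big\{\sum_k\sqrt m\,\pi_k(z)|v_{jk}|\Big\}^2\le Cm\sum_k\pi_k(z)v_{jk}^2, \tag{S7}$$
and $\mathrm E\pi_k(\zeta_j)\le C/m$. Thus $h_v(\eta)$ is within $C|v|/\Lambda$ of $v_0+\sum_jS_{v_j}(\zeta_j)$ in $L^2$. By (B2), the latter has norm of order $|v|$ on $\mathcal V$. Now take $\Lambda$ large.

(ii) Approximate $f_j^0$ by a spline and subtract the spline's integral. Put $\beta_0^*=a+\sum_j\int f_j$. On each knot interval the spline oscillates by at most $Cm^{-\bar\rho}$, so Markov's inequality for polynomials bounds its derivative by $Cm^{1-\bar\rho}$. This gives the Hölder constraint at distances below $1/m$, and the approximation bound gives it at larger distances. Hence $\beta^*\in\mathcal B$ for large $R_0$. Since $|\beta^*_{jk}|\le Cm^{-1/2}$, we have $\Theta(\beta^*)\le C$.

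The function $f_j^0\circ F$ is $\rho$-Hölder on $\mathbb R$, and all moments of $\varphi$ of positive order vanish. Taylor's formula therefore gives the bounds for $h_{\beta_j^*}$ and $h_{\beta^*}$. Finally, $|\int f_j|=|\mathrm Ef_j^0(\zeta_j)|\le\sqrt L\|f_j^0\|_2$, so $\|f_j\|_2\le C\|f_j^0\|_2$. This gives the last claim.

(iii) For an interval $I$ of length $1/m$ and any $t>0$, (S2) gives
$$P\{F(\eta_j^\circ)\in I\}\le L(1/m+2t)+C(\delta/t)^4.$$
Taking $t=\delta^{4/5}$ shows that $\mathrm E\pi_k\{F(\eta_j^\circ)\}\le C\kappa/m$. Apply (S7), and note that $|h_v(\eta^\circ)|\le C\Theta(v)$.

(iv) For $v\in\mathcal B-\mathcal B$, we have $|h_v(\eta^\circ)-h_v(\eta)|\le C(\delta N)^{\bar\rho}$. Together with (i), this proves the first claim.

For the second, choose $t_n\to0$ with $m^5\delta^4/t_n^4\to0$. On the event $m|\eta^\circ-\eta|\le t_n$, use the derivative bound in (i) and (S7). The complement has probability at most $C(m\delta/t_n)^4$, and $\|h_v\|_\infty^2\le Cm|v|^2$. Therefore
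$$\mathrm E\{h_v(\eta^\circ)-h_v(\eta)\}^2\le C(t_n^2+m^5\delta^4/t_n^4)|v|^2=o(1)|v|^2,$$
and (i) completes the proof. ∎

**Lemma 2.**

*(i) $\|\hat G-G\|=o_p(1)$. Also,*
$$\|\hat G-G\|=O_p(Km/\sqrt n+T^{-2}),\qquad |(\hat G-G)\mathbf e_0|=O_p(K\sqrt{m/n}+T^{-2}).$$

*(ii) $\hat Z-\hat G\beta^*=D+\Xi$, where $D$ is deterministic, $\mathrm E\Xi=0$, and, for all $v$,*
$$|v^\top D|\le C(m^{-\rho}+\delta^{\bar\rho})\|v\|_\circ,\qquad \mathrm E|\Xi|^2\le CK^2m/n,\qquad \|\mathrm E\,\Xi\Xi^\top\|\le CK^2\kappa/n .$$

*Proof.* Each entry of $\Psi\Psi^\top$ is bounded by $Cm$ and satisfies the spectral condition of Proposition 1. Also $\pi_k\{F(x-y/m)\}\le C(1+|y|)^2\pi_k\{F(x)\}$. Hence, on $\mathcal G$,
$$\|\mathcal D(\Psi_\iota\Psi_{\iota'})\|_{4,\mathcal F}\le CK\Theta_\iota\Theta_{\iota'},\qquad \|v^\top Qv'\|_{4,\mathcal F}\le CK\Theta(v)\Theta(v'). \tag{S8}$$
Proposition 1(i) and $\mathrm E(Y^2\mid X)\le C$ give $\mathrm E(1+Y^2)1_{\mathcal G^c}\le CT^{-6}$. Consequently,
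$$\mathrm E(1+Y^2)\|Q\|_F^21_{\mathcal G^c}\le Cm^2T^4T^{-6}\le C. \tag{S9}$$

Consider an entry of $\mathrm E_{\mathcal F}Q-\Psi(\eta^\circ)\Psi(\eta^\circ)^\top$. On $\mathcal G$, its absolute value is at most $CmN^2T^{-3.98}+C(Km)^4T^{-6}$, where the second term accounts for truncation. Off $\mathcal G$, it is at most $CT^2$. By (S3), its expected absolute value is $O(T^{-3.47})$, even after multiplication by $1+|Y|$. With $Z=\bar{\mathrm E}\,g(\eta)\Psi(\eta^\circ)$, it follows that
$$\|\mathrm E\hat G-G\|_F+|\mathrm E\hat Z-Z|\le CmT^{-3.47}\le CT^{-2}. \tag{S10}$$

By (S8) and (S9), $\mathrm E\|Q\|_F^2\le CK^2m^2$ and $\mathrm E|Q\mathbf e_0|^2\le CK^2m$. This proves the two $O_p$ bounds.

For the $o_p$ bound, we use the following inequality of Tropp (2016). Independent centered symmetric $k\times k$ random matrices $U_i$ satisfy
$$\mathrm E\Big\|\sum_iU_i\Big\|^2\le C\log(2k)\Big\|\sum_i\mathrm EU_i^2\Big\|+C\log^2(2k)\,\mathrm E\max_i\|U_i\|^2 .$$
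From (S8), (S9) and Lemma 1(iii), we have $\mathrm E|Qv|^2\le CK^2m\kappa|v|^2$. Using fourth moments on $\mathcal G$ and (S9) off it gives $\mathrm E\max_i\|Q_i\|^2\le C(K^2m^2\sqrt n+n)$. Since $m\le\sqrt n$,
$$\mathrm E\|\hat G-\mathrm E\hat G\|^2\le CK^2(n^{-1/2}+\delta^{4/5})\log^2n,$$
which tends to zero by (S3) and (A2).

For (ii), let $D=\mathrm E(\hat Z-\hat G\beta^*)$. By (S10),
$$v^\top D=\bar{\mathrm E}\big[h_v(\eta^\circ)\{g(\eta)-h_{\beta^*}(\eta^\circ)\}\big]+O(T^{-2}|v|).$$
The expression in braces is bounded by $C\{m^{-\rho}+(\delta N)^{\bar\rho}\}$, so Cauchy–Schwarz gives the first bound. The vector $\Xi$ is a centered average of the $Q_i(Y_i\mathbf e_0-\beta^*)$. By (S8) and (S9),
$$\mathrm E\{v^\top Q(Y\mathbf e_0-\beta^*)\}^2\le CK^2\mathrm E\Theta(v)^2+C|v|^2 .$$
Summing over coordinate vectors gives the second bound, and Lemma 1(iii) gives the third. ∎

### S4. Proofs of the upper bounds

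**Proof of Theorem 1.** Write $U=\hat Z-\hat G\beta^*$. Then
$$\mathcal L(\beta^*+v)-\mathcal L(\beta^*)=v^\top\hat Gv-2v^\top U .$$
Lemma 2(ii), (S3) and (S4) give $|v^\top U|\le O_p(r_n)\|v\|_\circ$, uniformly in $v$.

Because $G_{jj}$ is positive semidefinite, $\|\hat G_{jj}^+-G_{jj}\|\le2\|\hat G-G\|$. Every block of a vector in $\mathcal B-\mathcal B$ also belongs to that set. Lemmas 1(iv) and 2(i) therefore show that, with probability tending to one, for all $v\in\mathcal B-\mathcal B$,
$$v^\top\hat Gv\ge c\|v\|_\circ^2-Cr_n^2,\qquad \|v_j\|_*\asymp\|v_j\|_\circ\le C(|v|+r_n). \tag{S11}$$
Take $v=\tilde\beta-\beta^*$ and compare (2.3) at $\tilde\beta$ and $\beta^*$. The penalty decreases by at most $\tau_1\sum_j\|v_j\|_*$. Thus
$$c\|v\|_\circ^2\le O_p(r_n)\|v\|_\circ+O_p(r_n^2), \tag{S12}$$
so $\|v\|_\circ=O_p(r_n)$ and $\|S_{\tilde\beta_j}-f_j^0\|_2=O_p(r_n)$.

It remains to treat the centering. By Lemma 2(i), (S2) and Lemma 1(i)–(ii),
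$$\tilde\beta_j^\top\hat G_{j0}=\bar{\mathrm E}h_{\tilde\beta_j}(\eta^\circ)+O_p(r_n)=\mathrm Ef_j^0(\zeta_j)+O_p(r_n)=-\int f_j+O_p(r_n).$$
Hence $\|\tilde f_j-f_j\|_2=O_p(r_n)$. ∎

**Proof of Theorem 2.** By the preceding proof and Lemma 1(ii), $\max_{j\in A_1}w_j\le C/c_n$ with probability tending to one, and $\max_{j\in A_0}w_j^{-1}=O_p(r_n)$.

Let $v=\hat\beta-\beta^*$. Since $\beta^*$ vanishes on $A_0$, the penalty at $\beta^*$ exceeds that at $\hat\beta$ by at most $\tau_2\sum_{j\in A_1}w_j\|v_j\|_*$. Here $\tau_2w_j\le Cr_n$, so (S12) holds again. This proves (ii). It also shows that $\hat\beta_j\ne0$, and hence $\hat f_j\ne0$, for all $j\in A_1$ with probability tending to one.

Let $v^0$ consist of the blocks of $\hat\beta$ indexed by $A_0$. Then $\hat\beta-v^0\in\mathcal B$, and (S11) gives $\|v^0\|_\circ=O_p(r_n)$. Moreover,
$$\mathcal L(\hat\beta-v^0)-\mathcal L(\hat\beta)=2U^\top v^0-(2v-v^0)^\top\hat Gv^0\le O_p(r_n)\|v^0\|_\circ\le O_p(r_n)\sum_{j\in A_0}\|\hat\beta_j\|_* .$$
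Removing $v^0$ lowers the penalty by at least $\tau_2\min_{j\in A_0}w_j$ times the same sum. Since $\tau_2\min_{j\in A_0}w_j/r_n\to\infty$ in probability, optimality forces $v^0=0$ with probability tending to one. ∎

**Proof of Theorem 3.** Since $\rho>1$, we have $m=o(n^{2/5})$. With (S3), this gives $m^5\delta^4\to0$. Thus $\kappa=O(1)$, and the compression of $G$ to $\mathcal V$ has eigenvalues bounded above and away from zero.

Compress all matrices, and project $D$ and $\Xi$, onto $\mathcal V$. For each sample, with probability tending to one,
$$\check\beta=\beta^*+\xi+\upsilon,\qquad \xi=G^{-1}\Xi,\qquad \upsilon=\hat G^{-1}D+(\hat G^{-1}-G^{-1})\Xi .$$
By Lemma 2, (S3) and $m^{5/4}\le\sqrt n$,
$$|\upsilon|=O_p(m^{-\rho}+\delta+K^2m^{3/2}/n)=O_p(s_n).$$
Each $\xi^{(s)}$ has mean zero and covariance norm at most $CK^2/n\le Cs_n^2$. It is independent of the other sample. Therefore
$$\beta_j^*\cdot\xi_j^{(s)}=O_p(s_n|\beta_j^*|),\qquad \upsilon_j^{(3-s)}\cdot\xi_j^{(s)}=O_p(s_n^2),$$
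$$\mathrm E(\xi_j^{(1)}\cdot\xi_j^{(2)})^2\le CmK^4/n^2\le Cs_n^4 .$$
Combining these bounds,
$$\check\beta_j^{(1)}\cdot\check\beta_j^{(2)}=|\beta_j^*|^2+O_p(s_n|\beta_j^*|+s_n^2).$$
For $j\in A_0$, this is $o_p(\tau_3)$. For $j\in A_1$, Lemma 1(ii) shows that it exceeds $cc_n^2>\tau_3$ with probability tending to one. ∎

### S5. Proofs of the lower bounds

**Proof of Theorem 4.** The *base model* is $X=\sum_{j\le d}j^{-1}\eta_j\phi_j$, with $\phi_1=1$ and $\phi_j(t)=\sqrt2\cos\{2\pi(j-1)t\}$ for $j\ge2$. The scores and measurement errors are independent standard normal variables. The response takes values $\pm1$ and has conditional mean $g(\eta_1)$, as (C2) permits. Thus $f_1=g\circ\Phi^{-1}-\mathrm Eg(\eta_1)$, and the other components vanish.

Every $g$ below is bounded by one, has bounded $\rho$-Hölder norm, and is supported in a fixed compact set. Hence (C1) holds for large $L$.

Fix an odd $g_*\in C_c^\infty(\mathbb R)$ with $|g_*|\le1/2$ and $\mathrm Eg_*(\eta_1)^2\ge1/5$. In Steps 2–4, every $g$ is uniformly close to $g_*$. The models then lie in $\mathcal P(1/3)$, and reflection does not reduce the distances between their components.

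*Step 1: a family of perturbations.* Let $\vartheta$ be a real Meyer wavelet. It is a Schwartz function with orthonormal integer translates, and its Fourier transform vanishes on $[-2,2]$. Let $\chi_0\in C_c^\infty(\mathbb R)$ take values in $[0,1]$ and equal one on $[0,3]$. For an integer $M\ge M_\gamma$, a small $\varepsilon>0$ and $\theta\in\mathbb R^M$, put
$$g_\theta(x)=\varepsilon M^{-\rho}\chi_0(x)\sum_{k=1}^M\theta_k\vartheta(Mx-M-k).$$
Its Hölder norm is $O(\varepsilon)$ when $\theta\in\{\pm1\}^M$. Deleting $\chi_0$ changes $g_\theta$ by $O(\varepsilon M^{-q}|\theta|)$ in $L^2(\mathbb R)$, for every fixed $q$. By orthonormality and the spectral support,
$$\mathrm{Var}\,g_\theta(\eta_1)\asymp\varepsilon^2M^{-2\rho-1}|\theta|^2. \tag{S13}$$

Reveal $\eta_2,\dots,\eta_d$ to the statistician. Given these scores and the measurements, $\eta_1$ is normal with variance $1/(T+2)$ and a random mean $\bar\eta$, whose density is at most one. Let $\bar g_\theta$ be the corresponding conditional mean of $g_\theta(\eta_1)$. Plancherel's identity gives, for every fixed $q$,
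$$\mathrm E\bar g_\theta^2\le C\varepsilon^2M^{-2\rho-1}(e^{-M^2/T}+M^{-q})|\theta|^2 .$$
The function $nM^{-2\rho-\gamma}e^{-M^2/T}$ decreases in $M$, and it is at most one at either term in the definition of $M_\gamma$. Also $nM^{-q}\le1$ for large $q$, by (A2). Therefore
$$n\,\mathrm E\bar g_\theta^2\le C\varepsilon^2M^{\gamma-1}|\theta|^2. \tag{S14}$$

*Step 2: the term $M_1^{-2\rho}$.* Take $\gamma=1$, $M=\lceil M_1\rceil$ and $g=g_*+g_\theta$, with $\theta\in\{\pm1\}^M$. The Kullback–Leibler divergence from the model $g=g_*$ is at most $Cn\mathrm E\bar g_\theta^2\le C\varepsilon^2M$.

The Varshamov–Gilbert lemma supplies at least $2^{M/8}$ sign vectors with pairwise Hamming distances at least $M/8$. By (S13), their components are separated by $c\varepsilon^2M^{-2\rho}$ in squared distance. For small $\varepsilon$, Fano's inequality (Tsybakov (2009), Theorem 2.5) gives the lower bound $cM_1^{-2\rho}$.

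*Step 3: the term $n^{-\rho}$.* Step 2 covers $\rho\ge1/2$, so suppose that $\rho<1/2$. Put $\Delta=n^{-1/2}$ and
$$g(x)=g_*(x)+\Delta^\rho\chi_0(x)\cos(\pi x/\Delta).$$
Compare the base model with the model in which the constant $\Delta$ is added to $X$. In both, let $\mathrm E(Y\mid X)=g(\int X)$.

Even with fully observed curves, the Kullback–Leibler divergence is $n\Delta^2/2=1/2$. The total variation distance is thus at most $1/2$. As functions of the centered score, the regression functions are $g$ and $g(\cdot+\Delta)$, and
$$g(x)-g(x+\Delta)=2\Delta^\rho\chi_0(x)\cos(\pi x/\Delta)+O(\Delta).$$
The variance of this difference under the standard normal law is of order $n^{-\rho}$. Le Cam's two-point argument gives the required bound.

*Step 4: the term $T^{-4}$.* Put $\Delta=T^{-2}$, and write $S$ for the first score of the base model. Choose odd $p_1,p_2\in C_c^\infty(\mathbb R)$ with $\mathrm ESp_1(S)=0$, $\mathrm ESp_2(S)=1$ and $g_*'p_1\not\equiv0$. The equation
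$$2z+\mathrm E\{\Delta p_1(S)+zp_2(S)\}^2=0$$
has a root $z=O(\Delta^2)$. Let $h(x)=x+\Delta p_1(x)+zp_2(x)$ and $\varrho=1+z$. Then $\mathrm Eh(S)=0$, $\mathrm Eh(S)^2=1$ and $\mathrm ESh(S)=\varrho$. Define
$$X^\dagger(t)=\varrho h(S)+\{S-\varrho h(S)\}\cos(2\pi Tt)+\sum_{j=2}^dj^{-1}\eta_j\phi_j(t).$$

The coefficients are uncorrelated, and the functions multiplying them are orthogonal for $T\ge d$. The eigenvalues are therefore $\varrho^2,2^{-2},\dots,d^{-2}$, followed by one of order $O(\Delta^2)$. The first standardized score is $h(S)$.

Since $|S-\varrho h(S)|\le C\Delta(1+|S|)$, condition (A1) holds. The function $h$ is the identity outside a compact set and has derivative $1+O(\Delta)$. Thus $\Phi\{h(S)\}$ has a density between $1/2$ and 2, and (B2) holds.

The processes $X$ and $X^\dagger$ agree on the grid. Give the response the conditional mean $g_*\{h(S)\}$ in both models, so that the data have the same law. As functions of the respective first scores, the regression functions are $g_*\circ h$ and $g_*$. Their difference is the odd function $\Delta g_*'p_1+O(\Delta^2)$, whose variance under the standard normal law is of order $T^{-4}$. Steps 2–4 together prove (i).

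*Step 5: selection.* Take $\gamma=1/2$ and $M=\lceil M_{1/2}\rceil$. Compare $g=0$ with the uniform mixture of the models $g=g_\theta$, $\theta\in\{\pm1\}^M$. By (S13), all of them belong to $\mathcal P(cM_{1/2}^{-\rho})$.

Define the symmetric matrix $B$ by $\theta^\top B\theta'=n\mathrm E\bar g_\theta\bar g_{\theta'}$. By (S14), $\|B\|\le C\varepsilon^2M^{-1/2}$, so $\|B\|_F^2\le C\varepsilon^4$. For a given $\theta$, the likelihood ratio is $\prod_i(1+Y_i\bar g_{\theta,i})$. With independent uniform $\theta$ and $\theta'$, the second moment of the mixture likelihood ratio is
$$\mathrm E(1+\theta^\top B\theta'/n)^n\le\mathrm Ee^{\theta^\top B\theta'}\le\det(I-B^2)^{-1/2}\le e^{\|B\|_F^2}\le2$$
for small $\varepsilon$. The second inequality replaces each sign vector in turn by a standard normal vector, using $\cosh x\le e^{x^2/2}$. The total variation distance is thus at most $1/2$. Since $A_1$ is empty under the first model and equals $\{1\}$ under the others, (ii) follows. ∎

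**Proof of Corollary 1.** By Theorems 1 and 4(i), the oracle rate is attainable exactly when $r_n^2=O(n^{-2\rho/(2\rho+1)})$. The term $n^{-\rho}$ has this order if and only if $\rho\ge1/2$. The term $T^{-4}$ does if and only if $T\gtrsim n^{\rho/(4\rho+2)}$. With $t=Tn^{-2/(2\rho+1)}$, the term $M_1^{-2\rho}$ does if and only if $t\log(e+t^{-\rho-1/2})\gtrsim1$, that is, $t\gtrsim1$. This gives (3.1), and Theorem 2 gives the statement on selection.

Now let the regression errors be standard normal. Steps 3 and 4 are unchanged. In Step 2, let $p_\theta(y)$ be the density of $Y$ given the revealed scores and the measurements. Taylor's formula gives
$$|p_\theta(y)-p_0(y)|\le C(1+y^2)e^{|y|-y^2/2}\big(|\bar g_\theta|+M^{-\rho}T^{-1/2}+M^{-2\rho}\big),$$
where the middle term comes from replacing $g_*(\eta_1)$ by $g_*(\bar\eta)$. Also $p_0(y)\ge ce^{-|y|-y^2/2}$. Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence gives a total of at most
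$$C\varepsilon^2M+CnM^{-2\rho}(T^{-1}+M^{-2\rho}).$$
For $M=\lceil\max(M_1,n^{1/(2\rho+1)}/\log n)\rceil$, the second term is $o(M)$. Fano's inequality then yields the lower bound $cM^{-2\rho}$. Along any subsequence on which $t\to0$, this exceeds the oracle rate by a diverging factor. This completes (i).

For (ii), if $\rho<4$, then $M_{1/2}^{-\rho}\ge c(T\log T)^{-\rho/2}\gtrsim T^{-2}$. If $T\ge n^{1/4}$, then $T^{-2}\le n^{-1/2}\le M_{1/2}^{-\rho}$. ∎
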